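# Right on Every Recorded Day:

Claude

*Autonomous unpublished manuscript*

## A Nearly Linear Sample-Size Lower Bound, at Inverse-Polylogarithmic Accuracy, for Regret Certificates with Transportation Recourse

**Abstract.** An operator who positions a fleet from $N$ recorded periods can bound a design's worst-case regret over reweightings of that record. On a network with $m$ candidate posts, how long must an i.i.d. record be before this bound, increased by $\varepsilon$ per post, covers the true regret? The standard answer is of order $m/\varepsilon^2$. We show that the exponent of $m$ cannot be lowered, whatever polynomial dependence on $1/\varepsilon$ is allowed.

For each $\delta\in(0,1)$ we construct arbitrarily large instances with divisible capacity and bipartite-matching recourse. With $N=\lfloor m^{1-\delta}\rfloor$, the sample-average linear program has, with high probability, a unique solution. It serves every recorded request, and its regret bound on the training support is arbitrarily small at every radius. Yet its true regret is at least $m/(\log_2m)^{3/\delta}$. Cost-robust and regret-robust designs computed on the training support obey the same lower bound, while stochastic subgradient descent does better with polylogarithmically many periods.

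In the other direction, $o(m)$ periods suffice at every fixed accuracy when penalties, the demand one post can serve, and total demand per post are bounded. The exact growth rate at fixed accuracy remains open.

## 1. Introduction

A positioning plan is chosen on past operating days and used on new ones. Suppose a delivery company finds a single best placement for its record, and that placement would have served every request on every recorded day. No reweighting of those days can expose a shortage. The company would like to conclude that the placement is good.

Sanabria (2026) builds a screening procedure on comparisons of this kind. An adversary relabels recorded periods within a transport budget, and the sample-average design is accepted when its worst-case regret is small relative to its worst-case premium. In that paper's fleet experiments the adversary may use only the training states. Its transfer theorem requires the true law to live on the adversary's state set, and is not invoked for those experiments. The guarantee that remains for i.i.d. data is the paper's Route B, a union bound whose sample size is linear in the number of posts.

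There are reasons to suspect that this dependence comes from the proof alone. If posts serve separate territories and are sized separately, the sample size needed for a given error per post does not depend on their number. With divisible capacity, stochastic approximation has the same property even when posts share demand. Transportation recourse is also far more structured than the convex losses known to make sample averages overfit.

We show that this structure saves an unbounded factor at fixed accuracy. It saves no power of $m$ in any guarantee that is polynomial in $1/\varepsilon$.

### 1.1 Contributions

- **A nearly linear lower bound for a linear program.** With $m^{1-\delta}$ periods, the unique sample-average design can have an arbitrarily small training-support certificate and still lose $1/\operatorname{polylog}m$ per post. Both robust designs on that support suffer the same lower bound (Theorem 1). Either demand alone or travel time alone can carry the uncertainty.
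- **A limit on sample-size guarantees.** No sample size $m^{\gamma}\operatorname{poly}(1/\varepsilon)$ with $\gamma<1$ validates the certificate (Corollary 2). With whole vehicles, a related family defeats every decision rule (Proposition 3).
- **The improvement that is possible.** At fixed accuracy, $o(m)$ periods validate the certificate for all designs of a normalized instance, however many regions and lanes it has (Theorem 7).

### 1.2 Related literature

*Sample averages for positioning.* Sample sizes linear in the dimension are classical (Kleywegt et al., 2002). For placing $V$ units at $m$ warehouses with matching recourse, Epstein and Ma (2024) bound the sampling loss by $O(V\sqrt{m\log m/N})$. Theorem 1 shows that the power of $m$ under the root cannot be reduced. The regret criterion is the law-relative one of Fiechtner and Blanchet (2025).

*Overfitting in convex problems.* Shalev-Shwartz et al. (2009) show that empirical minimization can fail where stochastic approximation succeeds. We borrow their device of a small tilt on unobserved coordinates. Feldman (2016) obtains a lower bound linear in the dimension, using error-correcting codes, and Burla and Livni (2026) obtain one with a unique minimizer. These constructions choose their convex losses freely. By Theorem 7, their linear bound at fixed accuracy cannot hold for normalized transportation recourse.

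*Local decoding.* Briët et al. (2017) relate slow uniform convergence of smooth functions on the Boolean cube to locally decodable codes. That connection is the starting point of our lower bound. We use the standard low-degree extension with decoding along lines (Beaver and Feigenbaum, 1990; Babai et al., 1991). Our gadgets adapt the simulation of circuits by linear programs (Dobkin et al., 1979) and of branching programs by matchings (Valiant, 1979). The new step is to make a sample-average transportation problem compute the codeword itself, while losing only a polynomial factor in the decoder's query count.

*Sampling and locality.* The upper bound extends the subsampling argument of Katz and Trevisan (2000) to networks of unbounded degree. It uses the container procedure of Kleitman and Winston (1982), a choice of scales in the spirit of Alon et al. (2000), and the locality of sparse covering programs (Kuhn et al., 2006).

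## 2. The Positioning Model and Its Certificates

### 2.1 Recourse

We use the model of Sanabria (2026). A design $y$ in a compact set $\mathcal Y$ gives capacity $y_i$ to post $i\in\{1,\dots,m\}$. A state $\xi$ specifies demands $d_j$ and travel times. The travel times determine lane costs $\ell_{ij}\ge0$ and capacity requirements $a_{ij}$. The cost is $C(y,\xi)=F(y)+Q(y;\xi)$, where $F$ is continuous and

$$
Q(y;\xi)=\min_{\phi,u\ge0}\Big\{\sum_{i,j}\ell_{ij}\phi_{ij}+\sum_jp_ju_j:\ \sum_i\phi_{ij}+u_j=d_j,\ \ \sum_ja_{ij}\phi_{ij}\le y_i\Big\}.
$$

An instance is **normalized** if $\mathcal Y\subseteq[0,1]^m$ and, in every state,

$$0<p_j\le1,\qquad a_{ij}\ge1,\qquad \sum_jd_j\le m.$$

One post can then change the recourse cost by at most one unit, and $\varepsilon m$ is an error of $\varepsilon$ per post.

### 2.2 Certificates on the training support

The record consists of $N$ independent draws from a law $P$, with empirical law $\widehat P$. The regret of a design is

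$$R(y;P)=\mathbb E_PC(y,\xi)-\min_{z\in\mathcal Y}\mathbb E_PC(z,\xi).$$

A **training-support set** $\mathcal U$ is any set of laws on the recorded states that contains $\widehat P$. This includes the Wasserstein balls on those states, for every metric and radius. The worst-case regret and its ex-post upper bound are

$$
\Omega(y)=\sup_{P'\in\mathcal U}R(y;P')\ \le\ \Omega_{\rm UB}(y)=\sup_{P'\in\mathcal U}\mathbb E_{P'}\Big[C(y,\xi)-\min_{z\in\mathcal Y}C(z,\xi)\Big].
$$

The sample-average (SAA) design minimizes $\mathbb E_{\widehat P}C$. The cost-robust (DRO) design minimizes $\sup_{P'\in\mathcal U}\mathbb E_{P'}C$. The regret-robust (DRRO) design minimizes $\Omega$.

For finite $\mathcal Y$ and costs in $[0,\bar c]$, Route B implies that, with probability at least $1-\alpha$,

$$
R(y;P)\le\Omega(y)+2\bar c\sqrt{\frac{\ln(2|\mathcal Y|/\alpha)}{2N}}\qquad\text{for all }y\in\mathcal Y. \tag{1}
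$$

For binary designs, $\bar c=O(m)$ and fixed $\alpha$, an error of $\varepsilon$ per post is therefore reached with $N=O(m/\varepsilon^2)$.

### 2.3 Matching instances

Our examples use a small part of the model. A fleet of size $V=m/2$ is placed in either the divisible or the whole-vehicle design set,

$$
\mathcal Y_{\mathbb R}=\Big\{y\in[0,1]^m:\sum_iy_i=V\Big\},\qquad \mathcal Y_{\mathbb Z}=\mathcal Y_{\mathbb R}\cap\{0,1\}^m.
$$

A state lists $V$ unit requests, each with a set of posts that can serve it. Put $p_j=a_{ij}=1$, and let the lane cost be the travel time: $0$ from those posts and $1$ from the others. Then $Q$ is the least amount of demand left unserved using the zero-cost lanes. We call it the *shortage*.

This is a model with $V$ regions, fixed demand and random travel times. Giving each request of each state its own region produces the same costs with fixed travel times and random $0/1$ demand.

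When we list fewer than $V$ requests, the rest can be served by every post. They do not affect the shortage, since leftover capacity always covers them.

## 3. How Long the Record Must Be

**Theorem 1 (A small certificate with a large true regret).** *Let $\delta\in(0,1)$. For arbitrarily large $m$ there are a matching instance, a law $P$, a nonnegative linear function $F_0$ and a number $\eta_0>0$ with the following property. Take either design set, $F=\eta F_0$ with $0<\eta\le\eta_0$, and $N\le m^{1-\delta}$. With probability at least $1-7e^{-N/14}$, the following hold for every training-support set.*

1. ***The record selects one design.*** *The SAA design $\widehat y$ is unique and integral, and it has no shortage in any recorded period.*
2. ***The certificate is small.*** *$\Omega(\widehat y)\le\Omega_{\rm UB}(\widehat y)\le\eta N$.*
3. ***The true regret is large.*** *If $y$ is $\widehat y$, a DRO design or a DRRO design, then*
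$$R(y;P)\ge\frac{m}{(\log_2m)^{3/\delta}}.$$

The regret-to-premium test can be made to accept $\widehat y$. Add one unreachable request to one of the routine states of Section 4.2. This changes no regret. On the event of the theorem, it gives $\widehat y$ a positive premium, independent of $\eta$, at every positive radius. For a fixed metric and a finite grid of positive radii, the test then returns *confirmed low* once $\eta$ is small enough.

With divisible capacity, the same data contain enough information for a better design. The feasible set has Euclidean diameter at most $\sqrt m$, and subgradients have norm at most $\sqrt m$. Averaged projected stochastic subgradient descent therefore has expected regret at most $m/\sqrt N$ (Nemirovski et al., 2009). It reaches half the bound in part 3 after about $4(\log_2m)^{6/\delta}$ periods.

**Corollary 2 (The exponent in Route B).** *There are no constants $\gamma<1$ and $c>0$ such that, on all matching instances and for all $\varepsilon\in(0,1)$, the condition $N\ge c\,m^{\gamma}\varepsilon^{-c}$ ensures*

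$$R(y_{\rm SAA};P)\le\Omega_{\rm UB}(y_{\rm SAA})+\varepsilon m$$

*with probability at least $1/2$. This holds for either design set, even if $\mathcal U$ contains every law on the recorded states.*

When vehicles cannot be divided, changing the method does not help.

**Proposition 3 (Whole vehicles).** *Let $\delta\in(0,1)$. For arbitrarily large $m$ there are a matching instance with design set $\mathcal Y_{\mathbb Z}$ and $F=0$, and a finite family of laws, such that the following hold for $N\le m^{1-\delta}$.*

1. *On every record drawn from one of these laws, every SAA design has $\Omega=\Omega_{\rm UB}=0$ for every training-support set.*
2. *Every rule mapping records to designs, randomized or not, has expected regret at least $m/(\log_2m)^{3/\delta}$ under some law of the family.*

## 4. A Network That Memorizes Its Record

The construction has seven frequent *routine* states and many rare *checking* states. A small rent makes the SAA design mark the checking states it has not seen. The routine states spread these marks across the network as a codeword. When an unseen checking state arrives, it meets its own mark in many disjoint places and suffers a shortage in each.

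### 4.1 The code

Fix integers $n,h\ge2$ and $q=2^\kappa\ge nh$. Choose $H\subseteq\mathbb F_q$ with $|H|=h$, and put

$$K=h^n,\qquad B=\frac{q^n-1}{q-1}.$$

For $\sigma\in\{0,1\}^{H^n}$, let $g_\sigma$ be the polynomial over $\mathbb F_q$ that equals $\sigma$ on $H^n$ and has degree less than $h$ in each of its $n$ variables. Fix an $\mathbb F_2$-basis of $\mathbb F_q$ beginning with $1$, and let $f_\sigma(x)$ be the first coordinate of $g_\sigma(x)$. Thus $f_\sigma(w)=\sigma_w$ for $w\in H^n$.

A *punctured line at $w$* is a set $\{w+tv:t\in\mathbb F_q\setminus\{0\}\}$ with $v\ne0$. There are $B$ of them, and they partition $\mathbb F_q^n\setminus\{w\}$.

**Lemma 4 (Decoding and encoding).** *For $w\in H^n$, the values of $f_\sigma$ on each punctured line at $w$ sum to $\sigma_w$ modulo $2$. A circuit of two-input XOR gates computes all the bits $f_\sigma(x)$ from $\sigma$, on distinct wires, using at most $h\kappa^2q^n$ wires.*

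Here a wire is an input or the output of a gate. For $w\in H^n$, the wire carrying $f_\sigma(w)$ is the input $\sigma_w$.

### 4.2 Routine states

Replace each wire by a path of *copies*. The path starts with two *terminal* copies and has one further copy for each occurrence of the wire in a gate, as an input or as the output. Each gate thus owns three copies. Write $u_0(x),u_1(x)$ for the terminal copies of the wire carrying $f_\sigma(x)$.

Each copy $u$ has two posts, $(u,0)$ and $(u,1)$. The fleet size $V$ is the number of copies, which is between two and five times the number of wires. Hence

$$4q^n\le m\le10h\kappa^2q^n. \tag{2}$$

A design *encodes* the bit $a$ on $u$ if $y_{u,a}=1$ and $y_{u,1-a}=0$. Let $y^\sigma$ encode on every copy the value of its wire under input $\sigma$.

We identify a request with the set of posts that can serve it. The routine states are as follows.

- **One pair state.** Each copy $u$ has the request $\{(u,0),(u,1)\}$.
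- **Two path states.** Color the edges of each path alternately with two colors. The state for a color has the requests $\{(u,0),(u',1)\}$ and $\{(u,1),(u',0)\}$ for each edge $uu'$ of that color.
- **Four gate states.** There is one state for each $(a,a',a'')\in\{0,1\}^3$ of odd sum. For each gate with input copies $u,u'$ and output copy $u''$, it has the request $\{(u,1-a),(u',1-a'),(u'',1-a'')\}$.

**Lemma 5 (Routine service forces a codeword).** *Every $y^\sigma$ has zero shortage in the routine states. Conversely, suppose $y\in\mathcal Y_{\mathbb R}$ has zero shortage in those states and encodes $\sigma_w$ on $u_0(w)$ for every $w\in H^n$. Then $y=y^\sigma$.*

### 4.3 Checking states

For $w\in H^n$ and $b\in\{0,1\}$, the checking state $\xi_{w,b}$ has a *marker* request $\{(u_0(w),b)\}$. It also has one *chain* for each punctured line at $w$.

To build a chain, list the points of the line as $x_1,\dots,x_l$, where $l=q-1$. Introduce junctions $[t,c]$ for $0\le t\le l$ and $c\in\{0,1\}$.

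- Post $(u_c(x_t),a)$ can serve junctions $[t-1,c]$ and $[t,c\oplus a]$.
- There is one request at $[0,0]$, one at $[l,1-b]$, and one at every junction with $0<t<l$.

The $B$ chains and the marker use disjoint sets of posts, so their shortages add.

**Lemma 6 (A chain reads parity).** *Suppose a design encodes the bit $e_t$ on both terminal copies of $x_t$, for each $t$. The chain has shortage $0$ if $e_1\oplus\dots\oplus e_l=b$, and shortage $1$ otherwise. Consequently,*

$$Q(y^\sigma;\xi_{w,b})=(B+1)\,\mathbf 1\{\sigma_w\ne b\}. \tag{3}$$

For a small illustration, take a chain with $l=2$ and $b=0$. The bits $(1,1)$ place vehicles along $[0,0]$–$[1,1]$–$[2,0]$ and $[0,1]$–$[1,0]$–$[2,1]$. Each route has two vehicles and two requests. The bits $(1,0)$ produce the route $[0,0]$–$[1,1]$–$[2,1]$, on which two vehicles face three requests.

## 5. A Sublinear Record Suffices at Fixed Accuracy

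The loss per post in Theorem 1 tends to zero, and the record is shorter than linear. The next theorem shows that no normalized example can remove both restrictions.

**Theorem 7 (Sublinear transfer).** *For all $\varepsilon,\alpha,\lambda\in(0,1)$ there is $m_0$ with the following property. On every normalized instance with $m\ge m_0$ posts and $N\ge\lambda m$ independent periods, with probability at least $1-\alpha$,*

$$|R(y;P)-R(y;\widehat P)|\le\varepsilon m\qquad\text{for all }y\in\mathcal Y.$$

*On this event, $R(y;P)\le\Omega(y)+\varepsilon m$ for every design and every training-support set.*

The reason is that a small random part of a design nearly determines its recourse cost. Write $W(y;\xi)=\sum_jp_jd_j-Q(y;\xi)$ for the saving relative to serving nobody.

**Lemma 8 (Estimating recourse from few posts).** *Let $k\ge2$ be an integer and $\theta\in(0,1)$. Let $A$ contain each post independently with probability $\theta$. There are $c_0,\gamma_0>0$, depending only on $k$ and $\theta$, such that every state $\xi$ of a normalized instance has an estimator $\widetilde W_\xi(A,y_A)\in[0,m]$ satisfying*

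$$\Pr_A\Big(|\widetilde W_\xi(A,y_A)-W(y;\xi)|>7m/k\Big)\le c_0e^{-\gamma_0m}\qquad\text{for every }y\in[0,1]^m.$$

The estimator knows the whole state but sees only the capacities in $A$. A union bound over these partial designs then replaces the union bound over $\mathcal Y$ in (1).

## 6. Concluding Remarks

1. **The support assumption cannot be dropped cheaply.** Our results contradict no theorem of Sanabria (2026). They limit any extension of its guarantees to laws with unrecorded states. Enlarging the radius does not help, because Theorem 1 allows every law on the record.

2. **Divisibility determines the remedy.** With divisible capacity, stochastic approximation avoids the failure using polylogarithmically many periods. With whole vehicles, Proposition 3 shows that the record itself can be too short.

3. **The rate at fixed accuracy is open.** Theorem 7 gives $o(m)$ with a very large threshold $m_0$, and we do not know whether $m^{1-c(\varepsilon)}$ periods suffice for some $c(\varepsilon)>0$. Both of our bounds are asymptotic worst-case statements. Neither evaluates a system with a handful of depots.

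## Appendix A. Proofs

### A.1 Proofs of the results in Section 4

**Proof of Lemma 4.** The polynomial $t\mapsto g_\sigma(w+tv)$ has degree at most $n(h-1)\le q-2$. Since $\sum_{t\in\mathbb F_q}t^e=0$ for $0\le e\le q-2$, its values sum to zero. In characteristic two this gives

$$\sum_{t\ne0}g_\sigma(w+tv)=g_\sigma(w).$$

Taking first coordinates proves the first claim.

For the circuit, use one gate to form a zero wire by adding an input to itself. All $\kappa$ bits of $g_\sigma(w)$ are now available for $w\in H^n$.

Process the remaining points in increasing order of their number of coordinates outside $H$. At $x$, choose one such coordinate. By univariate interpolation, $g_\sigma(x)$ is a fixed $\mathbb F_q$-linear combination of the $h$ values obtained by replacing that coordinate with an element of $H$. Each of its $\kappa$ bits is therefore a sum of at most $h\kappa$ earlier wires. Starting from the zero wire, compute that bit on a new wire with between $1$ and $h\kappa$ gates. The number of wires is at most

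$$K+1+h\kappa^2(q^n-K)\le h\kappa^2q^n.\qquad\blacksquare$$

**Proof of Lemma 5.** Within a routine state the listed requests have disjoint sets of posts. The shortage vanishes exactly when each set holds capacity at least one.

The design $y^\sigma$ meets the pair and path requests directly. The three bits of a gate have even sum, so they differ somewhere from each odd pattern. Hence $y^\sigma$ meets the gate requests too.

Conversely, the pair state and $\sum_iy_i=V$ force $y_{u,0}+y_{u,1}=1$ for every copy. The path states then force $y_{u,1}=y_{u',1}$ for adjacent copies. Suppose the input copies of a gate encode $a$ and $a'$. In the request for the odd pattern $(a,a',1\oplus a\oplus a')$, the first two posts are empty. The output copy must therefore encode $a\oplus a'$. Induction through the circuit gives $y=y^\sigma$. ∎

**Proof of Lemma 6.** View each occupied post as an edge between its two junctions. These edges join $[t-1,c]$ to $[t,c\oplus e_t]$, so they form two disjoint paths of $l$ edges each. The path from $[0,0]$ ends at $[l,e]$, where $e=e_1\oplus\dots\oplus e_l$.

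If $e=b$, each path has requests at its interior vertices and at exactly one end. Sending every vehicle toward that end serves them all.

If $e\ne b$, the first path has $l+1$ requests, of which exactly $l$ can be served. The second has $l-1$ requests, all of which can be served.

Equation (3) follows from Lemma 4 by adding the $B$ chains and the marker. ∎

### A.2 Proofs of the results in Section 3

**Choice of parameters.** Let $s=\lfloor1/\delta\rfloor$, let $n$ be a large power of two, and take $h=n^s$ and $q=n^{s+1}$. By (2), $m=(q^n)^{1+o(1)}$ as $n\to\infty$. Also $K=(q^n)^{s/(s+1)}$ and $1/(s+1)<\delta$. Hence $m^{1-\delta}\le K/2$ for large $n$.

Next, $B\ge q^{n-1}$ and $n\kappa\le\log_2m$. Once $\kappa\ge280$, (2) gives

$$
\frac B{28}\ge\frac{m}{280\,n^{2s+1}\kappa^2}\ge\frac{m}{(n\kappa)^{2s+1}}\ge\frac{m}{(\log_2m)^{3/\delta}}.
$$

It therefore suffices to prove a regret bound of $B/28$ for all $N\le K/2$.

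**Proof of Theorem 1.** Let $P$ give probability $1/14$ to each routine state and $1/(2K)$ to each $\xi_{w,0}$. Write $r_w(y)=y_{u_0(w),0}$ and set

$$F_0(y)=\sum_{w\in H^n}r_w(y).$$

We take $\eta_0\le1/(4K)$, and impose one more condition on it in the last step.

The record contains all seven routine states with probability at least $1-7e^{-N/14}$. Fix such a record, and let $M$ be the set of $w$ for which $\xi_{w,0}$ was observed. Put $\widehat\sigma_w=0$ on $M$ and $\widehat\sigma_w=1$ elsewhere, and let $\widehat y=y^{\widehat\sigma}$.

By Lemma 5 and (3), $\widehat y$ has no shortage in any recorded state, and its cost in each is $\eta|M|$. All costs are nonnegative, so $\Omega_{\rm UB}(\widehat y)\le\eta|M|\le\eta N$.

*The SAA design.* Let $S(y)$ be the sum of the seven routine shortages. Each recorded state has weight at least $1/N$, and the marker of $\xi_{w,0}$ has shortage $1-r_w$. For every $y\in\mathcal Y_{\mathbb R}$, therefore,

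$$
\mathbb E_{\widehat P}C(y,\xi)-\eta|M|\ \ge\ \frac{S(y)}N+\Big(\frac1N-\eta\Big)\sum_{w\in M}(1-r_w)+\eta\sum_{w\notin M}r_w .
$$

Since $0<\eta<1/N$, the right side is nonnegative. It vanishes only if $S(y)=0$ and $r_w=\mathbf 1\{w\in M\}$. Lemma 5 then gives $y=\widehat y$. This proves parts 1 and 2 for both design sets.

*The true regret.* At least $K/2$ indices lie outside $M$. By (3), $\mathbb E_PC(\widehat y,\xi)\ge(B+1)/4$. The design $y^{\mathbf 0}$ has no shortage under $P$ and costs $\eta K\le1/4$. Thus $R(\widehat y;P)\ge B/4$.

*The DRO design.* The DRO objective is at least the empirical cost, with equality at $\widehat y$. Its unique minimizer is therefore $\widehat y$.

*The DRRO designs.* For every law $P'$ on the record,

$$R(y;P')-R(\widehat y;P')=\mathbb E_{P'}C(y,\xi)-\eta|M|\ge\eta\big(F_0(y)-|M|\big).$$

Taking suprema shows that a DRRO design $y$ has $F_0(y)\le|M|$. It also satisfies

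$$\mathbb E_{\widehat P}Q(y;\xi)\le R(y;\widehat P)+\eta|M|\le\Omega(\widehat y)+\eta|M|\le\eta K. \tag{4}$$

Consider the compact set

$$\mathcal D=\{y\in\mathcal Y_{\mathbb R}:F_0(y)\le|M|,\ \|y-\widehat y\|_1\ge1\}.$$

No member of $\mathcal D$ has zero empirical shortage. Such a design would have $r_w=1$ on $M$, hence $r_w=0$ elsewhere, and Lemma 5 would make it $\widehat y$.

The empirical shortage thus has a positive lower bound on $\mathcal D$, independent of $\eta$ and $\mathcal U$. There are finitely many records of length at most $K/2$. Choose $\eta_0$ so that $\eta_0K$ is below all of these bounds. Then (4) forces $\|y-\widehat y\|_1<1$.

Raising one capacity by $\tau$ lowers the shortage by at most $\tau$ and raises $F$ by at most $\eta\tau$. So $C(\cdot,\xi)$ is $1$-Lipschitz in $\ell_1$. As $B\ge5$,

$$R(y;P)\ge B/4-1\ge B/28.\qquad\blacksquare$$

**Proof of Corollary 2.** Apply Theorem 1 with $\delta<1-\gamma$, $N=\lfloor m^{1-\delta}\rfloor$ and $\varepsilon=\frac12(\log_2m)^{-3/\delta}$. For large $m$ we have $N\ge c\,m^\gamma\varepsilon^{-c}$. With probability tending to one, $\Omega_{\rm UB}(\widehat y)\le1<\varepsilon m$ and $R(\widehat y;P)\ge2\varepsilon m$. ∎

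**Proof of Proposition 3.** Let $P_\sigma$ give probability $1/14$ to each routine state and $1/(2K)$ to each $\xi_{w,\sigma_w}$. The design $y^\sigma$ costs zero on the support of $P_\sigma$. Every SAA design therefore costs zero in every recorded state, which proves part 1. It also follows that true regret equals true expected cost.

Fix $y\in\mathcal Y_{\mathbb Z}$. Call $x\in\mathbb F_q^n$ *bad* unless its two terminal copies encode the same bit, and let $\beta$ count the bad points. Let $z_0$ be the shortage in the pair state and $z_1$ the total shortage in the path states.

Exactly $z_0$ copies hold no vehicle. Since the fleet has size $V$, exactly $z_0$ copies hold two. A bad point involving neither kind of copy leaves a path request unserved. Thus $\beta\le2z_0+z_1$, and the routine states contribute at least $\beta/28$ to the expected cost.

For each $w$, at least $(B-\beta)^+$ punctured lines at $w$ contain no bad point. Lemma 6 gives

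$$Q(y;\xi_{w,0})+Q(y;\xi_{w,1})\ge(B-\beta)^+.$$

Now draw $\sigma$ uniformly. Given the record and the rule's randomness, the output $y$ is fixed and at least $K/2$ bits of $\sigma$ remain uniform. The conditional expected regret is at least

$$\frac\beta{28}+\frac{(B-\beta)^+}8\ge\frac B{28}.$$

Averaging shows that some $\sigma$ gives expected regret at least $B/28$. ∎

### A.3 Proofs of the results in Section 5

We use Hoeffding's inequality and four standard facts (Shalev-Shwartz and Ben-David, 2014, Chapters 14 and 26).

- **Subgradient descent.** On a convex set of diameter at most $D$, with subgradient norms at most $G$, the average of $L$ projected subgradient iterates with step $D/(G\sqrt L)$ has optimality gap at most $DG/\sqrt L$.
- **McDiarmid's inequality.** If changing one of $m$ independent inputs changes a function by at most $\beta$, its deviation from its mean exceeds $\tau$ with probability at most $2e^{-2\tau^2/(m\beta^2)}$.
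- **Symmetrization.** The expected uniform deviation of sample means is at most twice the expected supremum of the absolute sample mean with independent random signs.
- **Massart's lemma.** For $J$ vectors in $[0,m]^N$, the expected largest absolute signed mean is at most $m\sqrt{2\ln(2J)/N}$.

**Proof of Lemma 8.** Fix the state and put $s_{ij}=p_j-\ell_{ij}\le1$. Linear programming duality gives

$$
W(y)=\min_{\mu\in[0,1]^m}\Big\{\sum_iy_i\mu_i+\sum_jd_j\pi_j(\mu)\Big\},\qquad \pi_j(\mu)=\max_i(s_{ij}-a_{ij}\mu_i)^+\in[0,1].
$$

The restriction $\mu_i\le1$ is harmless because $a_{ij}\ge1$. In particular, $W$ takes values in $[0,m]$ and is $1$-Lipschitz in $\ell_1$. A *grid* vector has entries in $\{0,1/k,\dots,1\}$.

*Step 1: reduce the number of regions.* Rounding $\mu$ up to the grid raises the objective by at most $m/k$. Add a region with $s_{ij}=0$ so that $\sum_jd_j=m$. Draw $k^3m$ regions independently with probabilities $d_j/m$, and treat each draw as a separate region of demand $k^{-3}$.

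For a fixed grid vector $\mu$, this changes $\sum_jd_j\pi_j(\mu)$ by more than $m/k$ with probability at most $2e^{-2km}$. Since $2(k+1)^me^{-2km}<1$, some outcome works for all grid vectors. Fix that outcome. Its value function $W'$ satisfies

$$|W'(y)-W(y)|\le2m/k\qquad\text{for all }y\in[0,1]^m. \tag{5}$$

The new network has $\nu=(k^3+1)m$ nodes, counting posts and regions. Let $c_v=y_v$ at posts and $c_v=k^{-3}$ at regions. Then

$$W'(y)=\min_{z\in Z}c^\top z,\qquad Z=\{z\in[0,1]^\nu:a_{ij}z_i+z_j\ge s_{ij}\text{ for all lanes}\}.$$

The set $Z$ does not depend on $y$ and is closed under raising coordinates within the cube. As $\sum_vc_v\le2m$, some grid vector of $Z$ has objective at most $W'(y)+2m/k$.

*Step 2: reduce to a small family of sparse problems.* For $b\in[0,1]^\nu$, let $G(b)$ be the graph of lanes whose constraints $b$ violates. Call $b$ *$\Delta$-sparse* if $G(b)$ has maximum degree at most $\Delta$. Define

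$$W_b(y)=\min\{c^\top z:z\in Z,\ z\ge b\}\ge W'(y).$$

Put $T=k(k^3+1)$, so that $k\nu=Tm$. Let $1=\Delta_0<\dots<\Delta_T$ be integers, to be chosen in Step 4. We construct families $\mathcal B_t$ of $\Delta_t$-sparse vectors, for $0\le t<T$, that do not depend on $y$ and satisfy

$$
|\mathcal B_t|\le(e\Delta_{t+1})^{Tm/\Delta_{t+1}},\qquad \min_t\min_{b\in\mathcal B_t}W_b(y)\le W'(y)+\frac{3m}k. \tag{6}
$$

Given a grid vector $z\in Z$, start from $b=0$. While $G(b)$ has an edge, choose a node $v$ of maximum degree, breaking ties by a fixed order.

- If $z_v>b_v$, raise $b_v$ by $1/k$ and record $0$.
- Otherwise, raise $b_u$ by $1/k$ at every neighbor $u$ of $v$ in $G(b)$ and record $1$.

The inequality $b\le z$ is preserved. Indeed, in the second case $z_v=b_v$, and $z$ satisfies each incident constraint that $b$ violates, so $z_u>b_u$. There are at most $Tm$ coordinate raises in all, so the procedure ends.

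Let $b^t$ be the first $\Delta_t$-sparse iterate. Before it is reached, each recorded $1$ accounts for more than $\Delta_t$ raises. The recorded string, padded with zeros to length $Tm$, determines $b^t$. The number of possible vectors $b^t$, over all $z$, is thus at most

$$\sum_{i\le Tm/\Delta_t}\binom{Tm}{i}\le(e\Delta_t)^{Tm/\Delta_t}.$$

For each possible $b^{t+1}$ that has a $\Delta_t$-sparse vector within $\ell_1$-distance $m/k$, choose one such vector and put it in $\mathcal B_t$. This gives the size bound in (6).

For the value bound, run the procedure on a grid vector $z\in Z$ with $c^\top z\le W'(y)+2m/k$. We have $b^T\le\dots\le b^0\le z$, and the $T$ increments have total $\ell_1$-length at most $\nu=Tm/k$. So $\|b^t-b^{t+1}\|_1\le m/k$ for some $t$.

A vector $b'\in\mathcal B_t$ was therefore chosen for this $b^{t+1}$. The coordinatewise maximum $z\vee b'$ is feasible for $W_{b'}$. Since $z\ge b^{t+1}$ and $c_v\le1$,

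$$W_{b'}(y)\le c^\top z+\|b'-b^{t+1}\|_1\le W'(y)+3m/k.$$

*Step 3: a sparse problem is nearly a sum of local terms.* Let $b$ be $\Delta$-sparse, with $\Delta\ge1$. On the box $b\le z\le\mathbf 1$, define the convex function

$$\Phi_y(z)=c^\top z+\sum_{(i,j)\in G(b)}\Big(\frac{s_{ij}-z_j}{a_{ij}}-z_i\Big)^+.$$

Its minimum is $W_b(y)$. To see this, note that lanes outside $G(b)$ are satisfied throughout the box. Raising each post coordinate by its largest penalty term satisfies the other lanes, stays in the box, and costs no more than the penalties removed.

Choose the subgradient that counts a lane exactly when its penalty is positive. Its entries lie in $[-\Delta,1]$, and the box has diameter at most $\sqrt\nu$. Starting from $b$, average $L=(\Delta T)^2$ projected subgradient iterates with step $1/(\Delta\sqrt L)$. The average $\bar z$ satisfies

$$0\le\Phi_y(\bar z)-W_b(y)\le\Delta\nu/\sqrt L=m/k. \tag{7}$$

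Write $\Phi_y(\bar z)=\sum_v\psi_v(y)$, assigning $c_v\bar z_v$ to node $v$ and each lane penalty to its post. Then $0\le\psi_v\le\Delta+1$.

An update at $v$ uses only $c_v$ and the current coordinates of $v$ and its neighbors. Hence $\psi_v$ depends only on the capacities in the set $I_v$ of posts within distance $L$ of $v$ in $G(b)$. With $r=(\Delta+1)^L$, each $I_v$ has at most $r$ elements, and each post belongs to at most $r$ of these sets.

*Step 4: sample the local terms.* Define

$$S_b=\sum_v\theta^{-|I_v|}\,\mathbf 1\{I_v\subseteq A\}\,\psi_v(y).$$

This is a function of $(A,y_A)$ with mean $\Phi_y(\bar z)$. Changing the membership of one post changes it by at most $\beta(\Delta)=r(\Delta+1)\theta^{-r}$. Put $\gamma(\Delta)=(k\beta(\Delta))^{-2}$, which decreases in $\Delta$. By McDiarmid's inequality and (7),

$$\Pr\big(|S_b-W_b(y)|>2m/k\big)\le2e^{-2\gamma(\Delta)m}.$$

Choose each $\Delta_{t+1}>\Delta_t$ so large that

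$$\frac{T\ln(e\Delta_{t+1})}{\Delta_{t+1}}\le\gamma(\Delta_t).$$

These choices depend only on $k$ and $\theta$, and they give $|\mathcal B_t|\le e^{\gamma(\Delta_t)m}$. Use $\Delta=\Delta_t$ for the members of $\mathcal B_t$. By a union bound, all the estimates are within $2m/k$ of their targets, except with probability at most $2Te^{-\gamma(\Delta_T)m}$.

Let $\widetilde W_\xi$ be the smallest of these estimates, clipped to $[0,m]$. Outside the exceptional event, (5) and (6) bound its error by $(2+3+2)m/k$. ∎

**Proof of Theorem 7.** Let

$$D_N=\mathbb E\sup_{y\in[0,1]^m}\big|\mathbb E_{\widehat P}W(y;\xi)-\mathbb E_PW(y;\xi)\big|.$$

A sample mean is the average of the means of its subsamples of any fixed size. By Jensen's inequality, $D_N$ is nonincreasing in $N$. It suffices to bound it for $N=\lceil\lambda m\rceil\le m$.

Fix $k$, $\theta$ and states $\xi_1,\dots,\xi_N$. Call $A$ *good* for a grid vector $y$ if $|A|\le4\theta m$ and all $N$ estimates of Lemma 8 have error at most $7m/k$. A random $A$ is good with probability at least $3/4-mc_0e^{-\gamma_0m}$. This is at least $1/2$ once $m$ exceeds a threshold depending only on $k$ and $\theta$.

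Draw $km+1$ sets independently. Since $(k+1)^m2^{-km-1}<1$, some outcome contains a good set for every grid vector. Fix that outcome. Rounding any $y$ to the grid changes $W$ by at most $m/k$. Every vector $(W(y;\xi_l))_{l\le N}$ is therefore within $8m/k$, in each coordinate, of one of at most

$$J=(km+1)(k+1)^{4\theta m}$$

vectors of estimates. Symmetrization and Massart's lemma give

$$\frac{D_N}m\le\frac{16}k+2\sqrt{\frac{2\ln(2km+2)+8\theta m\ln(k+1)}{\lambda m}}.$$

Choose $k$ large, then $\theta$ small, then $m_0$ large, so that the right side is at most $\varepsilon\alpha/2$ for $m\ge m_0$. By Markov's inequality, the supremum defining $D_N$ is at most $\varepsilon m/2$ with probability at least $1-\alpha$.

Finally,

$$C(y,\xi)-C(z,\xi)=F(y)-F(z)-W(y;\xi)+W(z;\xi).$$

On that event, every expected cost difference changes by at most $\varepsilon m$ between $P$ and $\widehat P$. Maximizing over $z\in\mathcal Y$ proves the first claim. The second follows from $\widehat P\in\mathcal U$. ∎
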